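# Analysis of SSOR cycles on forests for arbitrary symmetric positive definite M-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze an iteration whose steps are damped SSOR sweeps. Each sweep keeps the off-diagonal entries of the matrix along a forest and has its own positive diagonal. For every symmetric positive definite M-matrix of order $N$, we prove that some fixed cycle of $O(\log^2N\,\log(N/\varepsilon))$ sweeps reduces the energy norm of every error by the factor $\varepsilon$. The bound is independent of the graph and of the entries.

Suppose further that the matrix is diagonally dominant, with $m$ nonzeros and spectrum in $[1/\nu,1]$, where $\nu\ge N$. Then a randomized aggregation scheme, which uses no other solver, constructs suitable sweeps with high probability in $O(m\log^{16}\nu)$ exact arithmetic operations. With these, $O(\log^6\nu\,\log(1/\varepsilon))$ randomly chosen steps give the same reduction in mean square.

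**Keywords:** iterative method, SSOR, preconditioners, aggregation, M-matrix, discontinuous coefficients

**AMS classification:** 65F10, 65F08, 65N55

## 1 Introduction

Diffusion problems with strongly varying coefficients lead to sparse systems
$$Ax=b,$$
where $A$ is a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. Among the cheapest preconditioners for such systems are those of SSOR type,
$$B=(M+L)(I+M^{-1}L^T),\tag{1}$$
where $M$ is diagonal and the triangular matrix $L$ is copied from $A$. They have no fill-in, and they are applied by one forward and one backward sweep.

For the model Poisson problem with mesh size $h$, a good choice of $M$ gives condition number $O(h^{-1})$ [6]. Nested factorization [2] and the hierarchical SSOR (HSSOR) studied by Kumar [13] use (1) on grid lines and repeat the construction on planes and on the cube. Kumar's Fourier analysis gives order $h^{-2}$ for HSSOR. On his test problem with discontinuous coefficients, HSSOR does not converge within 500 iterations. With an added coarse grid, obtained by graph partitioning, it needs over 200 iterations in three dimensions. This raises the question of whether sweeps of the form (1) can themselves do the work of the coarse grid, for all coefficients.

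Cycles of logarithmic length are known for alternating direction methods [19] and frequency filtering [25], but their theory relies on commuting matrices. Cycles of spanning trees were proposed in [23]. For arbitrary diagonally dominant Stieltjes matrices with $m$ nonzeros, one low-stretch tree gives about $m^{1/3}$ conjugate gradient iterations [22]. The aggregation method of [18] has a guaranteed convergence rate, but its cost depends on the coarsening achieved. Distributed solvers need $N^{o(1)}$ rounds of summation over connected sets [1]. Nearly linear solvers are known [21, 11, 14, 15, 9], and they rest on low-stretch trees or on sparsifying graphs and Schur complements.

In this paper, we replace the grid lines by trees, and we let the trees and $M$ change from sweep to sweep. We prove two results.

* For every Stieltjes matrix, some cycle of $O(\log^3N)$ sweeps halves every error (Theorem 1).
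* For diagonally dominant Stieltjes matrices, sweeps with a polylogarithmic iteration count can be found in nearly linear time by a randomized method. Here the logarithms also involve a bound on the condition number (Theorem 2).

The second construction smooths a few heavy-tailed random vectors and groups the unknowns by their signs. Coarsening from test vectors is a familiar heuristic [4, 17]. We know of no earlier polylogarithmic bound for cycles of (1) on general Stieltjes matrices, and of no earlier nearly linear worst-case bound for aggregation from test vectors. We do not improve on the fastest running times for these systems [9]. Unlike HSSOR, the method requires construction and storage.

The proofs borrow several ideas: elimination of strongly diagonally dominant subsets [14], entropy and logarithmic estimates for harmonic functions [3, 20], Cauchy projections [8], rounding by signs [5], a sequence of decreasing shifts [10], and random subspace correction [7]. The new step is to represent a harmonic measure, up to a small error, as an average of low-energy vectors drawn from families with *disjoint* supports.

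Section 2 defines the sweeps and relates them to aggregates. Section 3 proves the bound that is independent of the coefficients, and Section 4 gives the fast construction. Section 5 treats two test cases, one of which shows that a single factorization is not enough. Section 6 concludes.

## 2 Model problem and the preconditioner

Throughout, $A=(a_{yz})$ is a Stieltjes matrix indexed by $V=\{1,\dots,N\}$, with $N\ge2$ and $m$ nonzeros. We write $\|u\|_A^2=u^TAu$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The constants $C$, $C_1$ and those in $O(\cdot)$ are absolute, and $C$ may change from line to line.

**Definition 1.** An *SSOR factorization* of $A$ is a matrix (1) in which $M$ is positive diagonal, $L$ is strictly lower triangular in some ordering of $V$, and each $L_{yz}$ is either $a_{yz}$ or $0$. It is a *forest factorization* if the graph of $L+L^T$ is a forest.

The line preconditioner inside HSSOR is a forest factorization with $M=\operatorname{diag}(A)$. Here $M$ is free, as in modified incomplete factorization. We study the iteration
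$$x^{k}=x^{k-1}+\theta B_k^{-1}(b-Ax^{k-1}),\qquad \theta=\frac1{6N^3},\tag{2}$$
with forest factorizations $B_k$. Each step costs $O(m)$ operations. The scalar $\theta$ plays the role of the factor $2-\omega$ in classical SSOR.

**Definition 2.** An *aggregation* $\mathcal W$ is a family of nonnegative vectors with pairwise disjoint supports. With $\hat w=w/\|w\|_A$ and $\hat0=0$, put
$$\Pi_A(\mathcal W)=\sum_{w\in\mathcal W}\hat w\hat w^T .$$

Thus $\Pi_A(\mathcal W)$ is a coarse grid correction in which the coarse matrix is replaced by its diagonal. We use two forms of the Cauchy–Schwarz inequality. The second holds for a vector-valued function $v$ on any measure space:
$$(f^Tv)^2\le\|v\|_A^2\,f^TA^{-1}f,\qquad \Big(f^T\!\int v\Big)^2\le\int\|v\|_A^2\cdot\int(f^T\hat v)^2.\tag{3}$$

The first lemma shows that one sweep can carry out such a correction.

**Lemma 1.** For every aggregation $\mathcal W$ we have $\Pi_A(\mathcal W)\preceq2A^{-1}$. In $O(m\log N)$ operations one can construct a forest factorization $B$ with
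$$\tfrac18\Pi_A(\mathcal W)\preceq\theta B^{-1}\preceq A^{-1}.$$

*Proof.* The Gram matrix of the nonzero vectors $\hat w$ in the $A$ inner product is $I-G$, with $G$ entrywise nonnegative. It is positive definite, so $G$ has spectral radius below $1$ by the Perron–Frobenius theorem. Hence $I-G\preceq2I$, which is the first claim.

Normalize each nonzero $w\in\mathcal W$ so that $\|w\|_A=1$. Give each edge $yz$ inside its support the weight $k_{yz}=|a_{yz}|w_yw_z$. Split the support into the components $S$ formed by edges with $k_{yz}\ge N^{-2}$, and let $w_S$ be the restriction of $w$ to $S$. Then
$$\sum_S\|w_S\|_A^2=1+2\sum_{yz\text{ between components}}k_{yz}\le2 .$$
The vectors $w_S$, over all $w$, form an aggregation $\mathcal W'$. By (3), $\Pi_A(\mathcal W)\preceq2\Pi_A(\mathcal W')$.

On each $S$, take a spanning tree of maximum weight and a root $o$. Number children before parents, and keep the tree entries of $A$ in $L$. For $y\ne o$ with parent $z$, and for the root, set
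$$M_{yy}=|a_{yz}|\,w_z/w_y,\qquad M_{oo}=4\theta\|w_S\|_A^2/w_o^2 .$$
Outside all supports set $M_{yy}=a_{yy}$. The block $B_S$ of $B$ on $S$ satisfies
$$u^TB_Su=M_{oo}u_o^2+\sum_{y\ne o}k_{yz}\Big(\frac{u_y}{w_y}-\frac{u_z}{w_z}\Big)^2 .$$
This form is diagonal in the basis $w_{S_y}$, where $S_y$ is the subtree rooted at $y$. Therefore
$$\theta B_S^{-1}=\tfrac14\hat w_S\hat w_S^T+\theta\sum_{y\ne o}\frac{w_{S_y}w_{S_y}^T}{k_{yz}} .$$

By maximality of the tree, $k_{yz}\ge N^{-2}$, and every edge between $S_y$ and $S\setminus S_y$ has weight at most $k_{yz}$. So
$$\|w_{S_y}\|_A^2\le2+\tfrac12N^2k_{yz}\le3N^2k_{yz}.$$
By (3), each term of the last sum is at most $3N^2A^{-1}$. Each vertex outside the supports contributes at most $A^{-1}$ to $B^{-1}$. Hence
$$\tfrac14\Pi_A(\mathcal W')\preceq\theta B^{-1}\preceq\tfrac14\Pi_A(\mathcal W')+3N^3\theta A^{-1}\preceq A^{-1}.\qquad\square$$

**Lemma 2.** Let a random aggregation satisfy $\mathbb E\,\Pi_A(\mathcal W)\succeq gA^{-1}$ with $g>0$. Run (2) with the factorizations that Lemma 1 gives for independent copies of $\mathcal W$. Then the errors satisfy
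$$\mathbb E\|e^k\|_A^2\le(1-g/8)^k\|e^0\|_A^2 .$$

*Proof.* The operator $H=\theta B^{-1}A$ is self-adjoint in the $A$ inner product, with spectrum in $[0,1]$. Thus
$$\|(I-H)e\|_A^2\le\|e\|_A^2-e^TAHe\le\|e\|_A^2-\tfrac18(Ae)^T\Pi_A(\mathcal W)(Ae).$$
Take expectations and iterate. $\square$

## 3 Analysis of the cycle

By Lemma 2, it suffices to find a good random aggregation. Let $Z=\operatorname{diag}(A^{-1}\mathbf 1)$, which has positive diagonal. Replacing $A$ by $ZAZ$ preserves the form of (1) and (2), and it makes the row sums nonnegative. So we may assume that $A$ is diagonally dominant.

Add a ground vertex $0$, and define conductances $c_{yz}=|a_{yz}|$ and $c_{y0}=(A\mathbf 1)_y$. On any graph with conductances, write
$$(\mathcal Lu)(y)=\sum_zc_{yz}(u(y)-u(z)),\qquad \mathcal E(u)=\sum_ec_e(\nabla_eu)^2,$$
where $\nabla_eu=u(y)-u(z)$ for the edge $e=yz$. If $u(0)=0$, then $\mathcal E(u)=\|u\|_A^2$.

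Let $\Gamma$ be a set of *terminals* that meets every connected component. The *harmonic measure* $\phi_x$ of $x\in\Gamma$ equals $1$ at $x$, vanishes on the rest of $\Gamma$, and satisfies $\mathcal L\phi_x=0$ off $\Gamma$. These functions are nonnegative and sum to $1$. Summation by parts gives $\mathcal E(\phi_x)=(\mathcal L\phi_x)(x)$. More generally, for any function $\rho$ with $\rho(0)=0$,
$$\sum_ec_e\,\nabla_e\phi_x\,\nabla_e\rho(\phi_x)=\rho(1)\,\mathcal E(\phi_x).\tag{4}$$

For $\delta>0$ and $e=yz$, put
$$\phi_x^*(e)=\max\{\phi_x(y),\phi_x(z)\},\qquad d_x(e)=\frac{(\nabla_e\phi_x)^2}{\phi_x^*(e)+\delta},\qquad d(e)=\sum_{x\in\Gamma}d_x(e).$$
The next estimate drives both theorems. It bounds the variation of *all* the harmonic measures, weighted by $\phi_x$, in terms of the energy of $\phi_x$ alone.

**Lemma 3.** For every $x\in\Gamma$,
$$\sum_ec_e\big[d_x(e)+\phi_x^*(e)\,d(e)\big]\le\big(4+3\log(1+1/\delta)\big)\,\mathcal E(\phi_x).$$

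*Proof.* Let $\lambda=\log(1+1/\delta)$. For $\rho(s)=\log(1+s/\delta)$ we have $d_x(e)\le\nabla_e\phi_x\nabla_e\rho(\phi_x)$. Hence (4) gives $\sum_ec_ed_x(e)\le\lambda\mathcal E(\phi_x)$.

For the second term, define
$$\eta(s)=(s+\delta)\log(1+s/\delta),\qquad H(y)=\eta(1)-\sum_{x'\in\Gamma}\eta(\phi_{x'}(y)).$$
Then $\eta\ge0$, $\eta'(1)=1+\lambda$ and $\eta''(s)=1/(s+\delta)$. The function $H$ vanishes on $\Gamma$. By convexity,
$$H(z)\le\eta(1)-\eta(\phi_x(z))\le(1+\lambda)(1-\phi_x(z)).$$

For $y\notin\Gamma$, expand each $\eta(\phi_{x'}(z))$ about $\phi_{x'}(y)$. The linear terms cancel by harmonicity, and so
$$(\mathcal LH)(y)\ge\tfrac12\sum_zc_{yz}\,d(yz).$$
Moreover $\sum_y\phi_x\,\mathcal LH=\sum_yH\,\mathcal L\phi_x=0$. It follows that
$$\tfrac12\sum_{y\notin\Gamma}\phi_x(y)\sum_zc_{yz}d(yz)\le-(\mathcal LH)(x)=\sum_zc_{xz}H(z)\le(1+\lambda)\mathcal E(\phi_x).$$

At $y=x$ we use $d(xz)\le\sum_{x'}|\nabla_{xz}\phi_{x'}|=2(1-\phi_x(z))$, which gives $\sum_zc_{xz}d(xz)\le2\mathcal E(\phi_x)$. At the other terminals $\phi_x=0$. Since $\phi_x^*(yz)\le\phi_x(y)+\phi_x(z)$, adding the three bounds proves the lemma. $\square$

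**Lemma 4.** There are sets $V=V_1\supset\dots\supset V_{J+1}=\emptyset$, with $J\le1+\log_2N$, that have the following property. For $x\in F_j=V_j\setminus V_{j+1}$, let $\phi_x$ be its harmonic measure for the terminals $V_j\cup\{0\}$. Then
$$A^{-1}\preceq2\sum_{x\in V}\frac{\phi_x\phi_x^T}{\mathcal E(\phi_x)} .$$

*Proof.* Given $V_j$, consider the energy Gram matrix of the harmonic measures for $V_j\cup\{0\}$. Its entries are $(\mathcal L\phi_{x'})(x)$. They are nonpositive off the diagonal, and each row sums to zero.

Take a maximum cut of $V_j$ for the absolute values of the off-diagonal entries, and let $F_j$ be the larger side. Each vertex has at most half of its off-diagonal weight on its own side, since otherwise moving it would increase the cut. Hence the principal submatrix $G_j$ on $F_j$ satisfies $G_j\succeq\frac12\operatorname{diag}(G_j)$. Also $|V_{j+1}|\le|V_j|/2$.

Let $\Phi_j$ have the columns $\phi_x$, $x\in F_j$. For $i<j$, the columns of $\Phi_i$ vanish on $V_j$, while those of $A\Phi_j$ vanish off $V_j$. So $\Phi_i^TA\Phi_j=0$. There are $N$ independent columns in all, and therefore $A^{-1}=\sum_j\Phi_jG_j^{-1}\Phi_j^T$. $\square$

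The vectors $\phi_x$ are dense in general. We now cut them into random pieces with disjoint supports. We use two standard identities for a Poisson process $\mathcal P$ with diffuse intensity $\mu$ [16, Chapters 3 and 4]. For $0\le\chi\le1$ and $F\ge0$,
$$\mathbb E\prod_{\alpha\in\mathcal P}(1-\chi_\alpha)=\exp\Big(-\int\chi\,d\mu\Big),\qquad \mathbb E\sum_{\alpha\in\mathcal P}F(\alpha,\mathcal P\setminus\{\alpha\})=\int\mathbb EF(\alpha,\mathcal P)\,d\mu(\alpha).\tag{5}$$

**Lemma 5.** There is a random aggregation with $\mathbb E\,\Pi_A(\mathcal W)\succeq A^{-1}/(C\log^2N)$.

*Proof.* Let $\delta=1/(20N)$ and $r(s)=\min\{1,(s-1)_+\}$. For $p\ge q\ge0$ and $p>0$,
$$\int_0^\infty r(p/\tau)\,d\tau=p\log2,\qquad\int_0^\infty\big(r(p/\tau)-r(q/\tau)\big)^2d\tau\le\frac{4(p-q)^2}{p}.\tag{6}$$
Indeed, the second integrand vanishes outside $(q/2,p)$ and is at most $\min\{1,(p-q)^2/\tau^2\}$. Use the bound $1$ if $q<p/2$, and the other bound otherwise.

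*Construction.* Fix a level $j$ of Lemma 4, and use the harmonic measures for $\Gamma=V_j\cup\{0\}$. Let $\mathcal P$ be a Poisson process of unit intensity on $\Gamma\times(0,\infty)$. For $\alpha=(x,\tau)$, define functions on $V\cup\{0\}$ by
$$\beta_\alpha=r(\phi_x/\tau),\qquad\chi_\alpha=r\big(2(\phi_x+\delta)/\tau\big).$$
Only finitely many points of $\mathcal P$ give nonzero functions. Let $\mathcal W_j$ consist of the vectors
$$w_\alpha=\beta_\alpha\prod_{\alpha'\in\mathcal P\setminus\{\alpha\}}(1-\chi_{\alpha'}),\qquad\alpha\in\mathcal P\cap\big(F_j\times[\delta,\infty)\big).$$
They vanish at the ground. Their supports are disjoint, because $\beta_\alpha(y)>0$ implies $\chi_\alpha(y)=1$.

Put $Q=\prod_{\alpha\in\mathcal P}(1-\chi_\alpha)$ and $v_{x,\tau}=\beta_{(x,\tau)}Q$. By (5),
$$\mathbb E\,f^T\Pi_A(\mathcal W_j)f=\sum_{x\in F_j}\int_\delta^\infty\mathbb E(f^T\hat v_{x,\tau})^2d\tau .\tag{7}$$

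*Mean.* Since $\sum_x\phi_x=1$, (5) and (6) give
$$\mathbb EQ(y)=\gamma:=4^{-(1+|\Gamma|\delta)}\ge\tfrac1{16}.$$
This number does not depend on $y$. Consequently
$$\int_\delta^\infty\mathbb Ev_{x,\tau}\,d\tau=\gamma\big(\phi_x\log2-\rho(\phi_x)\big),\qquad\rho(s)=\int_0^\delta r(s/\tau)\,d\tau .$$
We have $\rho(0)=0$, $\rho\le\delta$ and $0\le\rho'\le1$. So (4) gives $\mathcal E(\rho(\phi_x))\le\delta\,\mathcal E(\phi_x)$.

*Energy.* By scaling in $\tau$, the integral $\int\chi(y)^2d\mu$ is also independent of $y$. For $e=yz$, (5) therefore yields
$$\mathbb E\,Q(y)Q(z)=\gamma_2\exp\Big(-\tfrac12\int(\nabla_e\chi)^2d\mu\Big),$$
where $\gamma_2=\mathbb EQ(y)^2\le1$ is constant. With (6) we obtain
$$\mathbb E(\nabla_eQ)^2\le\int(\nabla_e\chi)^2d\mu\le8d(e).$$

Next, $\int_\delta^\infty(\nabla_e\beta_{(x,\tau)})^2d\tau$ is bounded both by (6) and by $(\nabla_e\phi_x)^2/\delta$, and hence by $8d_x(e)$. Also $\int\beta_{(x,\tau)}(y)^2d\tau\le\phi_x(y)$. Now $\nabla_ev=Q(z)\nabla_e\beta+\beta(y)\nabla_eQ$, so Lemma 3 gives
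$$\int_\delta^\infty\mathbb E\,\mathcal E(v_{x,\tau})\,d\tau\le16\sum_ec_e\big[d_x(e)+\phi_x^*(e)d(e)\big]\le C\log N\;\mathcal E(\phi_x).$$

*Summation.* Combining the mean and the energy through (3), we get
$$(\log2)^2\,\frac{(f^T\phi_x)^2}{\mathcal E(\phi_x)}\le C\log N\int_\delta^\infty\mathbb E(f^T\hat v_{x,\tau})^2d\tau+2\delta\,f^TA^{-1}f .$$
Sum over $x\in F_j$ and over $j$. By Lemma 4 and (7),
$$A^{-1}\preceq C\log N\sum_{j=1}^J\mathbb E\,\Pi_A(\mathcal W_j)+\frac{4N\delta}{(\log2)^2}A^{-1}.$$
The last coefficient is below $1/2$. Take $\mathcal W=\mathcal W_j$ with $j$ uniformly distributed. $\square$

**Theorem 1.** Let $A$ be any Stieltjes matrix of order $N\ge2$, and let $0<\varepsilon\le1/2$. There are forest factorizations $B_1,\dots,B_k$ of $A$, with
$$k\le C\log^2N\,\log(N/\varepsilon),$$
such that the iteration (2) satisfies $\|x^k-x\|_A\le\varepsilon\|x^0-x\|_A$ for every $b$ and every $x^0$.

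*Proof.* Let $E$ be the error propagator of $k$ independent steps drawn from Lemma 5. Apply Lemma 2 to each vector of an $A$-orthonormal basis $u_1,\dots,u_N$. This gives
$$\mathbb E\|E\|_A^2\le\sum_i\mathbb E\|Eu_i\|_A^2\le N\exp\big(-k/(C\log^2N)\big).$$
The right side is at most $\varepsilon^2$ for some $k$ of the stated size. Some realization then has $\|E\|_A\le\varepsilon$. $\square$

**Corollary 1.** Every Stieltjes matrix has a symmetric positive definite preconditioner that consists of $O(\log^3N)$ steps (2) and gives condition number at most $4/3$.

*Proof.* Take $\varepsilon=1/2$, and follow the cycle by its reverse. The error propagator is $E^*E$, where the adjoint is taken in the $A$ inner product. Its spectrum lies in $[0,1/4]$. $\square$

## 4 Aggregation scheme

The preceding construction uses every harmonic measure. We now obtain an aggregation from logarithmically many test vectors. Arithmetic is exact, and a normal or uniform random number costs one operation.

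In this section $A$ is diagonally dominant, and $\nu^{-1}I\preceq A\preceq I$ for a known integer $\nu\ge N$. We may assume that $\nu$ exceeds a large absolute constant. Put
$$\ell=\log\nu,\qquad D=\lceil40\ell\rceil,\qquad A_t=A+t^{-1}I,\qquad K_t=(I+tA)^{-1}.$$

A *Cauchy vector* in $\mathbb R^D$ is $\xi=Rg$. Here $g$ is a standard normal vector, and $1/R$ is the absolute value of an independent standard normal number. For $X\in\mathbb R^D$, let
$$W(X)=\min\{1,(X_1)_+,\dots,(X_D)_+\}.$$

**Aggregation at scale $t\in[1,\nu]$.**

1. Draw independent Cauchy vectors $\xi_x$ for $x\in V\cup\{0\}$.
2. By $D$ solves with $A_t$, compute $X(y)=\xi_0+\sum_{x\in V}(K_t)_{yx}(\xi_x-\xi_0)$ for $y\in V$.
3. Group the vertices by the sign pattern of $X(y)$, and give $y$ the weight $\min\{1,\min_j|X_j(y)|\}$.

The output consists of the nonzero vectors among $w_\sigma(y)=W(\sigma X(y))$, where $\sigma\in\{\pm1\}^D$ and the product is componentwise.

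For the analysis, join each $x\in V$ to a new terminal by an edge of conductance $1/t$, and take the ground as one more terminal. On $V$, the harmonic measure $\phi_x$ of the terminal attached to $x$ is column $x$ of $K_t$. Its energy is $(1-\phi_x(x))/t\le1/t$. With $\phi_0=1-\sum_{x\in V}\phi_x$, step 2 reads
$$X(y)=\sum_{x\in V\cup\{0\}}\phi_x(y)\xi_x .$$

We recall that $\mathbb Ee^{-sR^2}=e^{-\sqrt{2s}}$. Hence, for independent copies and numbers $q_\alpha\ge0$, we have the equalities in law
$$\Big(\sum q_\alpha^2R_\alpha^2\Big)^{1/2}\sim\Big(\sum q_\alpha\Big)R,\qquad\sum q_\alpha\xi_\alpha\sim\Big(\sum q_\alpha\Big)\xi .\tag{8}$$
Primes will denote independent copies. We have $\mathbb P(R>s)\le1/s$ and $\mathbb P(R>sR')\le1/s$. We also need
$$\mathbb P(s|g_1|+g_1'>0)=\tfrac12+\tfrac1\pi\arctan s<\tfrac23\qquad(0\le s\le\tfrac12).\tag{9}$$

Let $n=\nu^3$. By (8), we may regard each $\xi_x$ as the average of $n$ independent Cauchy vectors $\xi_\alpha=R_\alpha g_\alpha$, indexed by $\alpha=(x,i)$. This splitting is used only in the proofs. With $q_\alpha=\phi_x/n$,
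$$X(y)=\sum_\alpha q_\alpha(y)\xi_\alpha,\qquad\sum_\alpha q_\alpha(y)=1 .$$
Write $w_\alpha$ for the vector $w_\sigma$ with $\sigma=\operatorname{sign}\xi_\alpha$.

**Lemma 6.** There is $\gamma\in[1/(31D),D]$, depending only on $D$, such that
$$\mathbb Ew_\alpha(y)=\gamma q_\alpha(y)+O(D/n^2)\qquad\text{for all }\alpha\text{ and all }y\in V.$$

*Proof.* Let $G(s)=\mathbb EW(s|g|+R'g')$, with componentwise absolute value. This function is nondecreasing, with values in $[0,1]$. Conditioning on $R'$ and using (9),
$$G(1/D)\le(2/3)^D+\mathbb P(R'<2/D)\le n^{-2}.$$
For $s\ge6D$, a union bound gives
$$G(s)\ge\mathbb P(R'\le2)\Big(1-D\,\mathbb P\big(s|g_1|<1+2|g_1'|\big)\Big)\ge\tfrac12\Big(1-\frac{3D}s\Big)\ge\tfrac14 .$$
Thus $\gamma=\sqrt{2/\pi}\int_{1/D}^\infty G(s)s^{-2}ds$ lies in the stated interval.

Put $q=q_\alpha(y)\le1/n$ and $p=q/(1-q)$. By (8) and symmetry, $w_\alpha(y)$ has the law of $W\big((1-q)(pR|g|+\xi')\big)$. Since $(1-q)W(X)\le W((1-q)X)\le W(X)$,
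$$\mathbb Ew_\alpha(y)=(1+O(q))\,\mathbb EG(pR).$$
The event $pR\le1/D$ contributes at most $n^{-2}$ to $\mathbb EG(pR)$. From the density of $R$, its complement contributes
$$p\sqrt{2/\pi}\int_{1/D}^\infty G(s)s^{-2}e^{-p^2/(2s^2)}ds=\gamma p\,\big(1+O(p^2D^2)\big).$$
Since $qD^2=O(1)$, the claim follows. $\square$

**Lemma 7.** For $\alpha=(x,i)$ with $x\in V$, we have $\mathbb E\|w_\alpha\|_{A_t}^2\le C\ell^3/(nt)$.

*Proof.* We begin with a Gaussian estimate. Let $\psi$ be truncation to $[-1,1]$. Let $U_1,U_2$ be centered and jointly normal, with standard deviations $s_1\ge s_2>0$. Let $\Delta$ be the standard deviation of $U_1-U_2$, and put $p_k=\mathbb P(|U_k|<1)$. Then
$$p_1\le\frac1{s_1},\qquad0\le p_2-p_1\le\frac1{s_2}-\frac1{s_1}\le\frac{\Delta}{s_1s_2}.$$
Gaussian integration by parts gives
$$\begin{aligned}\mathbb E\big(\psi(U_1)-\psi(U_2)\big)^2&\le\mathbb E\big(\psi(U_1)-\psi(U_2)\big)(U_1-U_2)\\&=p_1\Delta^2-(p_2-p_1)\operatorname{Cov}(U_2,U_1-U_2)\le2\Delta^2/s_1 .\end{aligned}\tag{10}$$

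Fix an edge $e=yz$ inside $V$, and condition on the family $\mathbf R$ of all the $R_\beta$. The $D$ coordinates are then independent and identically distributed. Put $u_j=(\sigma_j\psi(X_j))_+$ with $\sigma=\operatorname{sign}\xi_\alpha$, so that $w_\alpha=\min_ju_j$. By considering the index that attains the smaller of $w_\alpha(y)$ and $w_\alpha(z)$, we see that
$$(\nabla_ew_\alpha)^2\le\sum_j(\nabla_eu_j)^2\Big(\prod_{k\ne j}\mathbf 1[u_k(y)>0]+\prod_{k\ne j}\mathbf 1[u_k(z)>0]\Big).\tag{11}$$

Let $\bar d_{x'}=(\nabla_e\phi_{x'})^2/\phi_{x'}^*(e)$, with $0/0=0$. We apply (10) to $X_j(y)$ and $X_j(z)$. Here $\Delta^2=\sum_\beta R_\beta^2(\nabla_eq_\beta)^2$, and $s_1\ge R_\beta\max\{q_\beta(y),q_\beta(z)\}$ for every $\beta$. Hence
$$\mathbb E\big[(\nabla_eu_j)^2\mid\mathbf R\big]\le\frac2n\sum_{\beta=(x',i')}R_\beta\,\bar d_{x'} .\tag{12}$$

By (9), we have $\mathbb P(u_k(y)>0\mid\mathbf R)\le2/3$ outside the event
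$$\Omega_y=\Big\{2q_\alpha(y)R_\alpha>\Big(\sum_{\beta\ne\alpha}q_\beta(y)^2R_\beta^2\Big)^{1/2}\Big\}.$$
For a given $\beta\ne\alpha$, deleting its term from the sum enlarges this event. The enlarged event is independent of $R_\beta$. By (8), and since $1-2/n\ge1/2$, it has probability at most $4q_\alpha(y)$.

All the $R_\beta$ are at most $\nu^{12}$, except with probability $2\nu^{-8}$. On the exceptional event we use $|\nabla_ew_\alpha|\le1$. Otherwise we may replace $R_\beta$ in (12) by $\tilde R_\beta=\min\{R_\beta,\nu^{12}\}$, which has mean $O(\ell)$. From (11) and (12), treating $\beta=\alpha$ separately in the second line,
$$\begin{aligned}\mathbb E(\nabla_ew_\alpha)^2&\le\frac{2D}n\sum_{\beta=(x',i')}\bar d_{x'}\,\mathbb E\big[\tilde R_\beta(\mathbf 1_{\Omega_y}+\mathbf 1_{\Omega_z})\big]+2D(2/3)^{D-1}+2\nu^{-8}\\&\le\frac{C\ell^2}n\Big(\bar d_x+\phi_x^*(e)\sum_{x'}\bar d_{x'}\Big)+C\nu^{-8}.\end{aligned}$$

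Take $\delta=\nu^{-4}$ in Lemma 3. We have $\bar d_{x'}\le d_{x'}(e)+\delta$, and the conductances inside $V$ sum to at most $N$. Therefore
$$\sum_{e\subset V}c_e\,\mathbb E(\nabla_ew_\alpha)^2\le\frac{C\ell^2}n\Big(\frac\ell t+N^2\delta\Big)+C\nu^{-7}\le\frac{C\ell^3}{nt}.$$

The remaining part of $\|w_\alpha\|_{A_t}^2$ is $\sum_y(A_t\mathbf 1)_y\,w_\alpha(y)^2$. Since $w_\alpha^2\le w_\alpha$ and $\mathbf 1^TA_t\phi_x=1/t$, Lemma 6 bounds its mean by $D/(nt)+O(ND/n^2)$. This is $O(\ell/(nt))$. $\square$

**Lemma 8.** Suppose that step 2 returns an approximation $\tilde X$, and that
$$\zeta=\min\Big\{1,\max_{y,j}|\tilde X_j(y)-X_j(y)|\Big\}$$
has mean at most $\nu^{-6}$. Then the output $\mathcal W$ satisfies
$$A_{2t}^{-1}\preceq(1+\nu^{-1})A_t^{-1}+C_1\ell^5\,\mathbb E\,\Pi_{A_t}(\mathcal W).$$

*Proof.* Replacing $X$ by $\tilde X$ changes each entry of $w_\alpha$ by at most $\zeta$. The change has squared $A_t$-norm at most $2N\zeta$. So Lemmas 6 and 7 remain valid for the computed vectors, which we again call $w_\alpha$. In this proof, $\hat w_\alpha$ is normalized in the $A_t$-norm.

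By Lemma 6, $\phi_x=(n/\gamma)\mathbb Ew_\alpha+O(D^2/n)$ entrywise. By (3) and Lemma 7,
$$t(f^T\phi_x)^2\le C\ell^5n\,\mathbb E(f^T\hat w_\alpha)^2+CtND^4n^{-2}f^Tf .$$
Average over the $n$ indices $\alpha=(x,i)$, and sum over $x\in V$. This gives
$$tK_t^2\preceq C\ell^5\,\mathbb E\sum_\alpha\hat w_\alpha\hat w_\alpha^T+CD^4\nu^{-3}I,$$
where the sum has $Nn$ terms.

If the sign patterns of these $\xi_\alpha$ are distinct, the sum is at most $\Pi_{A_t}(\mathcal W)$. They fail to be distinct with probability at most $(Nn)^22^{-D}$, and the sum is always at most $NnA_t^{-1}$. Since $I\preceq2A_t^{-1}$, we conclude that
$$tK_t^2\preceq C_1\ell^5\,\mathbb E\,\Pi_{A_t}(\mathcal W)+\nu^{-1}A_t^{-1}.$$
Finally,
$$A_{2t}^{-1}-A_t^{-1}=\frac1{2t}A_t^{-1}A_{2t}^{-1}\preceq\frac1tA_t^{-2}=tK_t^2 .\qquad\square$$

We use the matrix Chernoff bound [24, Theorem 1.1] in the following form. Let $Y_1,\dots,Y_k$ be independent copies of a random $N\times N$ matrix with positive definite mean $\Sigma$, and suppose that $0\preceq Y_i\preceq\rho\Sigma$. Then their average is at least $\Sigma/2$, except with probability at most $Ne^{-k/(8\rho)}$.

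**Theorem 2.** Let $A$ be a diagonally dominant Stieltjes matrix with $m$ nonzeros, and let $\nu^{-1}I\preceq A\preceq I$ for a known integer $\nu\ge N\ge2$. In $O(m\log^{16}\nu)$ exact arithmetic operations, a randomized algorithm constructs $O(\log^8\nu)$ forest factorizations of $A$ and a probability distribution on them. With probability at least $1-1/\nu$, they have the following property.

For every $b$, every $x^0$ and every $0<\varepsilon\le1/2$, the iteration (2) with independent draws from this distribution satisfies
$$\mathbb E\|x^k-x\|_A^2\le\varepsilon^2\|x^0-x\|_A^2$$
after $k=O(\log^6\nu\,\log(1/\varepsilon))$ steps. The only linear solver used in the construction is (2), applied to diagonal shifts of $A$.

*Proof.* Let $J=\lceil\log_2\nu\rceil$ and $\eta=1/(2C_1\ell^5J)$, where we may assume $C_1\ge1$. For $t=1,2,4,\dots,2^{J-1}$ in turn, we generate and store
$$k_0=\lceil72\ell/\eta\rceil=O(\ell^7)$$
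independent aggregations at scale $t$. Let $Y_t$ be the average of their matrices $\Pi_{A_t}(\mathcal W)$. Call scale $t$ *successful* if
$$A_{2t}^{-1}\preceq(1+1/J)A_t^{-1}+2C_1\ell^5Y_t .\tag{13}$$

*Successful scales give a solver.* Let $s\le2^J$ be a power of two, and suppose that all scales $t<s$ are successful. Since $A_1^{-1}\preceq I$, (13) gives
$$A_s^{-1}\preceq C\Big(I+\ell^5\sum_{t<s}Y_t\Big).$$
Let $A'=A_s$. If $s=2^J$ we may also take $A'=A$, because then $A^{-1}\preceq2A_s^{-1}$. In either case $A'\preceq A_t$ for $t<s$, and so $\Pi_{A'}(\mathcal W)\succeq\Pi_{A_t}(\mathcal W)$.

Regard the aggregation by unit vectors as one extra scale. It has $\Pi_{A'}\succeq I/2$. Choose one of the available scales uniformly, and then choose one of its stored aggregations uniformly. Then
$$\mathbb E\,\Pi_{A'}(\mathcal W)\succeq(A')^{-1}/(C\ell^6).$$
By Lemma 2, the iteration for $A'$ reduces the root mean square energy error by the factor $\varepsilon$ in $O(\ell^6\log(1/\varepsilon))$ steps.

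*The solver gives the next scale.* Suppose that $s<2^J$. Carry out step 2 at scale $s$ with this solver, using a zero initial guess, fresh random draws and $\varepsilon=\nu^{-18}$.

The entries of the $\xi_x$ are standard Cauchy variables. They are all at most $\nu^9$ in modulus, except with probability $2D\nu^{-8}$. When they are, each of the $D$ exact solutions has Euclidean norm at most $2\sqrt N\nu^9$. Since $\nu^{-1}I\preceq A_s\preceq2I$, each is computed with mean Euclidean error at most $3\nu^{-8}$. Thus $\mathbb E\zeta\le5D\nu^{-8}\le\nu^{-6}$, and Lemma 8 applies.

Conditionally on the earlier scales, the $k_0$ outputs are independent and identically distributed. Apply the Chernoff bound to $\Pi_{A_s}(\mathcal W)+\eta A_s^{-1}$. By Lemma 1 we may take $\rho=3/\eta$. Except with probability $\nu^{-2}$, we obtain
$$\mathbb E\,\Pi_{A_s}(\mathcal W)\preceq2Y_s+\eta A_s^{-1}.$$
Together with Lemma 8 and $\nu^{-1}\le1/(2J)$, this is (13) at scale $s$. Hence all scales are successful with probability at least $1-J\nu^{-2}\ge1-1/\nu$. The choice $A'=A$ then gives the convergence statement.

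*Cost.* There are $O(\ell^8)$ aggregations. Each needs $D=O(\ell)$ solves of $O(\ell^7)$ steps, which totals $O(m\ell^{16})$ operations. Sorting the sign patterns, and applying Lemma 1 to every stored aggregation for every shift, costs $O(m\ell^{10})$. $\square$

## 5 Test cases

Both cases are treated analytically. We report no computations.

**Discontinuous diffusion.** Consider the seven-point Dirichlet problem on the unit cube with arbitrary edge coefficients in $[1,\Lambda]$, for example the discontinuous field of [13]. Corollary 1 gives condition number at most $4/3$ with $O(\log^3(1/h))$ sweeps, independently of $\Lambda$ and of the shape of the inclusions. After division of $A$ by $12\Lambda$, Theorem 2 applies with $\nu=\max\{N,\lceil12\Lambda h^{-2}\rceil\}$.

**A ring.** The following example shows that the factorization has to change between steps.

**Proposition 1.** Let $A$ be the Laplacian of a cycle with $N\ge8$ vertices, plus $N^{-3}I$. Every SSOR factorization $B$ of $A$ in the sense of Definition 1 has $\operatorname{cond}(B^{-1}A)\ge N/C$.

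*Proof.* Let $\kappa=\operatorname{cond}(B^{-1}A)$, and choose $s>0$ with $A\preceq sB\preceq\kappa A$. We may assume $\kappa\le N$. Let $U_i$ be the set of later neighbors of $i$ retained in $L$, and put $n_i=|U_i|$ and $\mu_i=M_{ii}$. Then
$$u^TBu=\sum_i\frac1{\mu_i}\Big((\mu_i-n_i)u_i+\sum_{j\in U_i}(u_i-u_j)\Big)^2 .$$
Testing with $\mathbf 1$ gives $s\sum_i(\mu_i-n_i)^2/\mu_i\le1/N$. Testing with unit vectors gives $s\mu_i\le3\kappa$. Hence, if $n_i\ge1$,
$$s/\mu_i\le2s(\mu_i-n_i)^2/\mu_i+2s\mu_i\le8\kappa .$$

If some edge is not retained, let $u$ increase linearly from $0$ to $1$ along the path obtained by deleting that edge. If every edge is retained, put $u=1/2$ at the first vertex of the ordering, and let $u$ increase linearly from $0$ to $1$ along the remaining path. In both cases $u^TAu\ge1/2$, and every sum $\sum_{j\in U_i}(u_i-u_j)$ has modulus at most $2/(N-2)$. Therefore
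$$\frac12\le s\,u^TBu\le\frac2N+\frac{64\kappa N}{(N-2)^2},$$
which proves the claim. $\square$

## 6 Conclusion

An SSOR sweep on a forest, with a suitable diagonal, performs an aggregation correction. We have shown that $O(\log^3N)$ such sweeps halve the error for every Stieltjes matrix, whatever its graph and coefficients. For diagonally dominant Stieltjes matrices with a known polynomial bound on the condition number, a randomized scheme lets the iteration construct its own sweeps in nearly linear time.

The exponents in Theorem 2 have not been optimized, and we make no claim about practical speed or rounding errors. It remains open whether the cycle of Theorem 1 can itself be constructed in nearly linear time.

## References

1. I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis, Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts, DISC 2022.
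2. J. R. Appleyard, I. M. Cheshire, Nested factorization, SPE Reservoir Simulation Symposium, paper 12264, 1983.
3. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, *Ann. Probab.* 43 (2015).
4. A. Brandt, J. Brannick, K. Kahl, I. Livshits, Bootstrap AMG, *SIAM J. Sci. Comput.* 33 (2011).
5. M. Charikar, Similarity estimation techniques from rounding algorithms, STOC 2002.
6. T. Dupont, R. P. Kendall, H. H. Rachford, An approximate factorization procedure for solving self-adjoint elliptic difference equations, *SIAM J. Numer. Anal.* 5 (1968).
7. M. Griebel, P. Oswald, Greedy and randomized versions of the multiplicative Schwarz method, *Linear Algebra Appl.* 437 (2012).
8. P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, *J. ACM* 53 (2006).
9. A. Jambulapati, A. Sidford, Ultrasparse ultrasparsifiers and faster Laplacian system solvers, SODA 2021.
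10. M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford, Single pass spectral sparsification in dynamic streams, FOCS 2014.
11. J. A. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, STOC 2013.
12. J. F. C. Kingman, *Poisson Processes*, Oxford University Press, 1993.
13. P. Kumar, Analysis of hierarchical SSOR for three dimensional isotropic model problem, arXiv preprint, July 2012.
14. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, STOC 2016.
15. R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, FOCS 2016.
16. G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017. For the first identity in (5), see also [12].
17. O. E. Livne, A. Brandt, Lean algebraic multigrid (LAMG): fast graph Laplacian linear solver, *SIAM J. Sci. Comput.* 34 (2012).
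18. A. Napov, Y. Notay, An algebraic multigrid method with guaranteed convergence rate, *SIAM J. Sci. Comput.* 34 (2012).
19. D. W. Peaceman, H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, *J. SIAM* 3 (1955).
20. A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, SODA 2018.
21. D. A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* 35 (2014).
22. D. A. Spielman, J. Woo, A note on preconditioning by low-stretch spanning trees, arXiv:0903.2816.
23. E. B. Sudderth, M. J. Wainwright, A. S. Willsky, Embedded trees: estimation of Gaussian processes on graphs with cycles, *IEEE Trans. Signal Process.* 52 (2004).
24. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
25. G. Wittum, *Filternde Zerlegungen: Schnelle Löser für große Gleichungssysteme*, Teubner, 1992.
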